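# SHARP LIMITS ON SELF-FINANCING SUBSIDIES IN STRATEGIC CLASSIFICATION WITH CONVEX LIKELIHOODS AND LOG-CONCAVE SCORES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how much improvement a subsidy can buy in strategic classification when it must be financed by the accuracy it creates. Jin et al. (2022) proposed a third party that subsidizes improvement and recovers the expense by taxing the classifier's owner, the principal. They showed that it raises qualification at least as much as the principal would alone. We bound how much more it can do.

We work in the regime where they solve the principal's problem: a fixed classifier with the true weights, linear costs, cheaper gaming, a convex likelihood, and two conditions on the threshold. Scores follow a log-concave distribution common to all groups. We allow any voluntary scheme that keeps accepted agents accepted and induces no improvement past the threshold. If some subsidy is profitable, then with one group the third party achieves at most 4 times the principal's qualification gain, and 4 is sharp. For groups with unequal costs we obtain an optimal linear bound. We also show that, across instances, the normalized vectors of group gains fill a Hellinger ball, up to its boundary.

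For one log-concave group with a logistic likelihood and the accuracy-optimal threshold, the sharp factor is $e$ if only would-be gamers are subsidized. No finite factor holds there once rejected agents can be recruited.

## 1 INTRODUCTION

This paper bounds what budget-balanced subsidies can achieve in strategic classification. Agents facing a published classifier can game it (Hardt et al., 2016) or improve their true qualification (Kleinberg & Raghavan, 2020). When gaming is the cheaper way to move every feature, the classifier alone cannot induce improvement. Jin et al. (2022) therefore let a designer discount the cost of improvement. The designer may be the principal, who maximizes accuracy minus payments. It may also be a third party with a social objective, which taxes the principal by at most the accuracy gained.

Their Theorem 4.1 ranks these designers, with the efficiency-oriented third party first in qualification. The ranking does not say how large its advantage can be, or whether a richer mechanism would enlarge it. We know of no later answer. Hu et al. (2019) and Chen et al. (2025) study subsidies for manipulation and for recourse. Haghtalab et al. (2020), Efthymiou et al. (2025) and Shrivastava et al. (2026) study improvement under the choice of decision rule, and Ebrahimi & Franceschetti (2026) add audits. The question here is particular to the three-party model, in which subsidizing some agents earns the budget for subsidizing others.

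Our contributions are as follows. All of them concern a fixed classifier with the true weights, linear costs, and voluntary schemes that keep accepted agents accepted and stop improvement at the threshold.

- In the convex-likelihood regime of Assumption 1, the third party's advantage with one group is at most 4, and a discount mechanism approaches this. The score density $p$ only needs $p^{-1/3}$ to be convex, and this exponent is optimal.
- In the same regime with unequal costs, we find the best linear bound on the total gain and the range of normalized group gains. We also bound the gain of a third party that must treat groups equally. One extremal example contradicts the ordering of quality gain gaps stated by Jin et al.
- For one log-concave group and a logistic likelihood at the accuracy-optimal threshold, converting gamers gives an advantage of at most $e$. Recruiting rejected agents can give an unbounded one.

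The comparison resembles that between a profit maximizer and the sales maximizer of Baumol (1959). Our one-group bounds build on the inequality of Grünbaum (1960) and its versions for log-concave and convex measures (Caplin & Nalebuff, 1991; Lovász & Vempala, 2007; Fradelizi et al., 2025), where the constants $1/e$ and $1/4$ already occur. The new steps are the reduction from subsidy schemes to such inequalities and the inequalities for groups that share a budget.

## 2 Model for Self-Financing Strategic Classification

We use the model of Jin et al. (2022), with a larger class of mechanisms.

**Scores, Actions, and Labels.** An agent with attribute $\boldsymbol x\ge0$ has *score* $r=\boldsymbol\theta^T\boldsymbol x\ge 0$. She is qualified with probability $l(r)$, where $l$ is nondecreasing. An action $\boldsymbol a\ge0$ produces the feature $\boldsymbol z=\boldsymbol x+P\boldsymbol a$, with $P\ge0$. Its improvement coordinates also change the attribute, and its gaming coordinates do not. The classifier $f(\boldsymbol z)=\mathbf 1\{\boldsymbol\theta^T\boldsymbol z\ge\tau\}$ is fixed. Acceptance is worth 1 to the agent. We call $t=\tau-r$ her *shortfall*.

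**Groups and Costs.** There are $K\ge1$ groups, with shares $\pi_i>0$ and a common score density $p$. Write $\rho(t)=p(\tau-t)$. Action costs are linear, with positive coefficients. For group $i$, let $k_i$ and $g_i$ be the lowest cost of one unit of score by improvement and by gaming. We assume $g_i<k_i$ and order the *premiums* $\Delta_i=k_i-g_i$ so that $\Delta_1\le\dots\le\Delta_K$.

In the *conventional strategic* (CS) game there is no subsidy. Agents in the *margin* $0<t\le1/g_i$ game up to the threshold, those with $t>1/g_i$ are rejected, and nobody improves.

**Mechanisms.** A *discount mechanism* lowers the unit costs of actions, keeping them positive. The discount is paid when its total lies in a range $[\underline c,\overline c]$. As in Jin et al., it may depend on the group, and indifferent agents follow the designer's recommendation.

Our upper bounds allow the designer to observe attributes as well. An *outcome* assigns each agent a possibly random action and payment, depending on her attribute and group. Let $u$ be the resulting increase in her true score. The outcome is *admissible* if:

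- (a) each agent's expected utility is at least her CS utility;
- (b) agents accepted in the CS game remain accepted;
- (c) $u\le\max\{t,0\}$.

Every discount mechanism with $\underline c=0$ is admissible, including those returned by the classification algorithms of Jin et al. Condition (c) corresponds to their Lemma B.1, by which agents stop at the decision boundary. Outcomes in which a positive $\underline c$ pushes improvement past the threshold are not covered.

**Objectives and Budget Balance.** The *quality gain* of group $i$ is $Q_i=\mathbb E[l(r+u)-l(r)\mid i]$, and $Q=\sum_i\pi_iQ_i$. The *surplus* $S$ is the increase in accuracy over the CS game minus the expected payment. The principal maximizes $S$. A tax that covers the payments and is acceptable to the principal exists exactly when $S\ge0$. We call an admissible outcome with $S\ge0$ *self-financing*.

**Lemma 2.1.** *In an admissible outcome, the mean payment in group $i$ is at least $\Delta_i\mathbb E[u\mid i]$. Suppose that the agents rejected in the CS game all have $l(r)\le1/2$, or all take no action. Then*
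$$S\le\sum_i\pi_i\big(Q_i-\Delta_i\mathbb E[u\mid i]\big).\tag{1}$$
*Conversely, a discount mechanism implements any choice of $u\in[0,t]$ for the agents in the margins, with all other agents inactive and with equality in (1).*

**The Convex Regime.** For $t,T\in[0,\tau]$ define
$$\phi(t)=l(\tau)-l(\tau-t),\qquad \Phi(T)=\int_0^T\phi(t)\rho(t)\,dt,\qquad L(T)=\int_0^T t\rho(t)\,dt.$$
The *cutoff discount* with cutoffs $T_i\le1/g_i$ implements $u=t$ for $0<t\le T_i$, and $u=0$ otherwise. In group $i$ it has gain $\Phi(T_i)$ and cost $\Delta_iL(T_i)$. With $\sup\emptyset=0$, let
$$t_i^*=\sup\{t\in(0,\tau]:\phi(t)>\Delta_it\},\qquad Q_i^*=\Phi(t_i^*),\qquad Q^*=\sum_i\pi_iQ_i^*.$$
Then $\pi_1Q_1^*\le Q^*\le Q_1^*$.

**Assumption 1.**

- (i) $l$ is continuous and convex on $[0,\tau]$.
- (ii) Every agent rejected in the CS game has $l(r)\le1/2$.
- (iii) $t_i^*\le1/g_i$ for all $i$, and $Q_1^*>0$.
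- (iv) $p^{-1/3}$ is convex on $(0,\tau)$, with value $+\infty$ where $p=0$.

Conditions (i), (ii) and the first half of (iii) come from Theorem B.5 of Jin et al. and its proof, where the principal's optimal discount is identified. We impose them on each group. The condition $Q_1^*>0$ says that some subsidy is profitable. Without it, every self-financing outcome is already optimal for the principal.

Condition (iv) is our addition. It holds for every log-concave score density, and hence for every log-concave attribute density (Prékopa, 1973). It also holds for Pareto scores with tail index at least 2.

**Lemma 2.2.** *Under (i)–(iii), the cutoff discount with $T_i=t_i^*$ maximizes $S$ among admissible outcomes, and every maximizer has $Q_i\ge Q_i^*$. For every self-financing outcome there are $T_i\in[0,\tau]$ such that $Q_i=\Phi(T_i)$ and*
$$\sum_i\pi_i\big(\Phi(T_i)-\Delta_iL(T_i)\big)\ge0.\tag{2}$$

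Thus $Q^*$ is the gain that the principal delivers alone, even if it breaks ties against improvement.

## 3 Limits of the Third Party in a Single Group

In this section $K=1$. All proofs are in the appendix.

**Theorem 3.1.** *Under Assumption 1, every self-financing outcome has $Q\le4Q^*$. For every $v\in(0,4)$, some instance satisfying Assumption 1, with uniform scores, has a self-financing cutoff discount with $Q=vQ^*$.*

So within the admissible class, observing attributes, randomizing and using nonlinear payments cannot raise the largest advantage beyond what a capped discount already approaches. The next result shows that the exponent in (iv) cannot be relaxed.

**Proposition 3.2.** *For each $\alpha\in(1,2)$ there are instances satisfying (i)–(iii), with $p^{-1/(\alpha+1)}$ convex, in which self-financing cutoff discounts have $Q/Q^*\to(\alpha/(\alpha-1))^\alpha>4$. If (iv) is weakened to convexity of $p^{-1/2}$, no finite bound holds.*

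Convexity is not the only natural shape for $l$. An accuracy-optimal CS threshold puts the lower end of the margin, $r_0=\tau-1/g_1$, where $l(r_0)=1/2$. A logistic or probit likelihood is then concave on the margin. The answer now depends on who is subsidized. Call an admissible outcome a *conversion outcome* if the agents rejected in the CS game take no action.

**Theorem 3.3.** *Let $p$ be log-concave and $r_0\ge0$. Let $l$ be $C^2$ on $[r_0,\tau]$, with $l'$ positive, log-concave and strictly decreasing there. Let $Q^\circ$ be the gain of a surplus-maximizing conversion outcome. Then every self-financing conversion outcome has $Q\le e\,Q^\circ$. For each such $l$, the constant $e$ is best possible over densities and premiums.*

The hypotheses on $l$ hold for logistic and probit likelihoods whenever $l(r_0)\ge1/2$.

**Theorem 3.4.** *There is a sequence of instances with a logistic likelihood, uniform scores and an accuracy-optimal CS threshold in which a self-financing discount mechanism has $Q\to1/2$, while every surplus-maximizing admissible outcome has $Q\to0$.*

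The reason is that turning a correctly rejected agent into a correctly accepted one adds almost nothing to accuracy. The principal will not pay for it even when it is cheap. The third party can pay for it with the surplus earned on borderline agents.

## 4 Demographic Groups, Cross-Subsidy and Fairness

With several groups, the surplus earned on one can be spent on another, and the factor 4 no longer holds.

**Theorem 4.1.** *Under Assumption 1, for any number of groups, every self-financing outcome satisfies*
$$Q\;\le\;Q_1^*+3Q^*\;\le\;\Big(3+\frac1{\pi_1}\Big)Q^*.\tag{3}$$
*A bound $Q\le AQ_1^*+BQ^*$ holds for all such instances and outcomes if and only if $A\ge1$ and $A+B\ge4$. For two groups with given shares, the supremum of $Q/Q^*$ is at least $\max\{4,1/\pi_1\}$.*

The experiments of Jin et al. use two groups with $\pi_1=0.8$. For these shares, the largest advantage under Assumption 1 lies between 4 and 4.25. We do not determine its exact value for fixed $\pi_1<1$.

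We next describe how the gain can be divided among the groups.

**Theorem 4.2.** *Under Assumption 1, the normalized gains $v_i=Q_i/Q_1^*$ of every self-financing outcome satisfy*
$$\sum_i\pi_i\big(\sqrt{v_i}-1\big)^2\le1.\tag{4}$$
*Conversely, fix the shares. Every $\boldsymbol v\ge0$ satisfying (4) strictly is attained by a self-financing cutoff discount in some instance satisfying Assumption 1.*

The region (4) is a ball in weighted Hellinger distance around $(1,\dots,1)$. In particular, a third party devoted entirely to group $i$ can give it at most $(1+\pi_i^{-1/2})^2Q_1^*$, and this constant is sharp.

Jin et al. measure fairness partly by the *quality gain gap* $Q_1-Q_2$. They leave the efficiency of a fairness-oriented third party unranked against that of the principal. When the gap must be zero, the relevant benchmark is the average premium. Put
$$\bar\Delta=\sum_i\pi_i\Delta_i,\qquad \bar t=\max\{t\in[0,\tau]:\phi(t)\ge\bar\Delta t\},\qquad \bar Q=\Phi(\bar t).$$

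**Theorem 4.3.** *Under Assumption 1, every self-financing outcome with $Q_1=\dots=Q_K$ has $Q\le4\bar Q$, and 4 is best possible. If $\bar t\le1/g_i$ for all $i$, a self-financing cutoff discount gives every group the gain $\bar Q$.*

**Example 4.4.** Take $\tau=1$, uniform scores on $[0,1]$, and $l(r)=\min\{(1+r)/2,1\}$. Let two groups have $g_1<g_2<1$ and
$$\Delta_1=\tfrac12-\tfrac{\pi_2}{4},\qquad \Delta_2=\tfrac12+\tfrac{\pi_1}{4}.$$
Group 2 pays more for both actions, and Assumption 1 holds. Since $\phi(t)=t/2$, the principal subsidizes all of group 1 and none of group 2. Hence $Q_1^*=1/4$ and $Q_2^*=0$. Since $\bar\Delta=1/2$, subsidizing everyone breaks even and makes everyone qualified. It gives $Q_1=Q_2=1/4=Q^*/\pi_1$.

In this example the quality gain gap is $1/4$ under the principal and 0 under the efficiency-oriented third party. Part 2 of Theorems 4.1 and D.5 of Jin et al. states the opposite order, so that part needs a further hypothesis.

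Now raise $\Delta_2$ by any amount. Then $Q^*$ is unchanged but $\bar Q=0$. A third party that must equalize gains can therefore beat the principal by a factor $1/\pi_1$ in one instance and achieve nothing in an arbitrarily close one.

## A SUPPLEMENTARY MATERIALS FOR SECTION 2

### A.1 Discount mechanisms with $\underline c=0$ are admissible

Discounts only lower costs, which gives (a). An agent with $t<1/g_i$ can secure positive utility, whereas rejection yields at most 0. This gives (b), with the tie at $t=1/g_i$ broken as in the CS game. If an action overshoots the boundary, scaling it down slightly preserves acceptance and any eligibility for the discount, and strictly lowers its net cost. This gives (c).

### A.2 Proof of Lemma 2.1

Let $h$ be the undiscounted cost of an agent's action, $f\in\{0,1\}$ her decision, and $U$ her CS utility. We claim that $h-f+U\ge\Delta_iu$.

- If $t\le0$, then $u=0$ and $U=1$.
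- If $t>0$ and she is accepted, then $h\ge k_iu+g_i(t-u)=\Delta_iu+g_it$ and $U\ge1-g_it$.
- If she is rejected, then $h\ge k_iu\ge\Delta_i u$ and $U\ge0$.

By (a), her expected payment is at least the expectation of $h-f+U$. This proves the payment bound.

Let $q=l(r+u)-l(r)\ge0$. The probability of classifying her correctly changes by $q$ if she is accepted in both games, by $-q$ if she is rejected in both, and by $q+2l(r)-1$ if she is newly accepted. Condition (b) excludes the fourth case. Under either hypothesis the change is at most $q$, which gives (1).

For the converse, discount the cheapest improvement action until it costs $g_i$ per unit of score, with $\underline c=0$ and a cap that covers the chosen improvements. No route to acceptance costs less than $g_it$. Improving by $u$ and gaming by $t-u$ costs exactly that, so it can be recommended. Decisions are unchanged, accuracy rises by $q$, and the payment is $\Delta_iu$. □

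### A.3 Proof of Lemma 2.2

The function $\phi$ is concave and nondecreasing, with $\phi(0)=0$. Since $Q_1^*>0$, it is positive on $(0,\tau]$. Also $\phi(t)/t$ is nonincreasing.

Fix an admissible outcome and a group $i$. By (c), $\xi(t)=\mathbb E[q\mid t,i]/\phi(t)$ lies in $[0,1]$. Convexity of $l$ gives $q\le u\phi(t)/t$, so $\mathbb E[u\mid t,i]\ge\xi(t)t$. Choose $T_i$ with $\Phi(T_i)=\int_0^\tau\xi\phi\rho=Q_i$. If $T_i>0$, then for every $t\in(0,\tau]$,
$$\big(\xi(t)-\mathbf 1\{t\le T_i\}\big)\Big(t-\frac{T_i}{\phi(T_i)}\phi(t)\Big)\ge0.$$
Integrating against $\rho$ gives $\mathbb E[u\mid i]\ge L(T_i)$. This also holds if $T_i=0$. By (1),
$$S\le\sum_i\pi_i\int_0^{T_i}(\phi(t)-\Delta_it)\rho(t)\,dt,$$
which proves (2).

The factor $\phi(t)-\Delta_it$ is positive on $(0,t_i^*)$ and nonpositive beyond $t_i^*$. So the right side is maximized at $T_i=t_i^*$, and any maximizer has $\Phi(T_i)\ge\Phi(t_i^*)$. By (iii) and Lemma 2.1, the cutoff discount attains this maximum. □

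## B SUPPLEMENTARY MATERIALS FOR SECTION 3

Parts B.1 and B.2 allow any number of groups, because they are used again in Appendix C.

### B.1 The upper bound in Theorem 3.1

Here we use only (i), (iv) and $Q_1^*>0$. By (iv), the set where $\rho>0$ in $(0,\tau)$ is an interval. Let $(t_-,t_+)$ be its interior, on which $\rho$ is continuous. Since $Q_1^*>0$, we have $t_1^*>t_-$.

If $t_1^*\ge t_+$, then $\Phi(T)\le Q_1^*$ for every $T$. We call this the *saturated case*. Otherwise define
$$y(t)=\sqrt{L(t)/L(t_1^*)}.$$
This maps $(t_-,t_+)$ increasingly onto an interval $(0,Y)$ with $Y>1$. Let $t(y)$ be its inverse, and put
$$\sigma(y)=y\Big(\frac{\phi(t(y))}{t(y)}-\Delta_1\Big),\qquad \delta_i=\Delta_i-\Delta_1\ge0.$$
Then $\sigma>0$ on $(0,1)$ and $\sigma(1)=0$. Since $t\rho(t)\,dt=2L(t_1^*)\,y\,dy$, inequality (2) becomes
$$\sum_i\pi_i\int_0^{y_i}\big(\sigma(z)-\delta_iz\big)\,dz\ge0,\qquad y_i=y(T_i).\tag{5}$$
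This has the form of the budget constraint for a uniform population. The next lemma shows that the substitution also preserves concavity.

**Lemma B.1.** *The function $\sigma$ is concave on $(0,Y)$.*

*Proof.* If $\psi$ is convex (or concave) on an interval of positive numbers, then so is $s\mapsto s\psi(1/s)$. Hence $W(s)=s\,\rho(1/s)^{-1/3}$ is positive and convex on $(1/t_+,1/t_-)$, where $1/0=\infty$. Substituting $t=1/s$ gives
$$J(s):=L(1/s)=\int_s^{1/t_-}W(w)^{-3}\,dw.$$

We claim that $J^{-1/2}$ is convex. This is a one-dimensional case of Borell (1975), and we verify it directly. We have $(J^{-1/2})'=\frac12(JW^2)^{-3/2}$, so it suffices to show that $JW^2$ is nonincreasing. This function is locally Lipschitz, with derivative $-1/W+2JWW'$ almost everywhere. The derivative is negative where $W'\le0$. Where $W'(s)>0$, the tangent line to $W$ gives
$$J(s)\le\int_0^\infty\big(W(s)+W'(s)w\big)^{-3}dw=\frac1{2W(s)^2W'(s)},$$
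so the derivative is nonpositive there too.

Thus $1/y$ is an increasing convex function of $1/t$. Its inverse is concave, and the first sentence of the proof shows that $y/t(y)$ is concave in $y$.

Finally, on $(0,\tau)$ the function $\phi$ is the infimum of its supporting lines $\alpha+\beta t$, each of which has $\alpha\ge\phi(0)=0$. Therefore
$$\sigma(y)=\inf_{(\alpha,\beta)}\big\{\alpha\,y/t(y)+(\beta-\Delta_1)y\big\}$$
is concave. □

**Lemma B.2.** *Assume (i), (iv) and $Q_1^*>0$. If $T_1,\dots,T_K$ satisfy (2), then $v_i=\Phi(T_i)/Q_1^*$ satisfy (4).*

*Proof.* In the saturated case every $v_i$ lies in $[0,1]$, and (4) is immediate.

Otherwise, a supporting line at 1 gives $\sigma(z)\le\lambda(1-z)$, where $\lambda>0$ because $\sigma$ is positive on $(0,1)$. By (5), $\sum_i\pi_i(2y_i-y_i^2)\ge0$. That is,
$$\sum_i\pi_i(y_i-1)^2\le1.$$
For $T>t_-$, the ratio $\Phi(T)/L(T)$ is a running weighted average of $\phi(t)/t$, so it is nonincreasing. Hence $1\le v_i\le y_i^2$ if $T_i\ge t_1^*$, and $y_i^2\le v_i\le1$ if $T_i\le t_1^*$. In both cases $|\sqrt{v_i}-1|\le|y_i-1|$. □

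For $K=1$, Lemmas 2.2 and B.2 give $Q\le4Q^*$.

### B.2 The matching construction

A *basic instance* has one attribute, $\theta=1$, $P=[1,1]$, $\tau=1$, scores in $[0,1]$, and $0<g_1<\dots<g_K<1$. Its likelihood is $l(r)=1-\phi(1-r)$ on $[0,1]$ and 1 above. Here $\phi$ is continuous, concave and nondecreasing, with $\phi(0)=0$ and $\phi(1)\le1/2$.

Everyone is accepted in the CS game, which is accuracy-optimal because $l\ge1/2$. Conditions (i), (ii) and $t_i^*\le1/g_i$ hold, and every cutoff in $[0,1]$ can be implemented.

**Lemma B.3.** *Fix the shares and a vector $\boldsymbol v\ge0$ satisfying (4) strictly. There are basic instances with uniform scores, satisfying Assumption 1, in which a cutoff discount has $S>0$ and $Q_i=v_iQ_1^*$ for all $i$.*

*Proof.* Choose $a\in(0,1)$ with $a\sqrt{v_i}<1$ for all $i$. For small $\epsilon>0$ take
$$\phi(t)=\frac t4+\min\{t,\epsilon\},\qquad \Delta_i=\frac14+\frac\epsilon a+(i-1)\epsilon^2.$$
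Then $t_1^*=a$. As $\epsilon\to0$, uniformly in $T\in[0,1]$,
$$\Phi(T)\to\frac{T^2}8,\qquad \frac{\Phi(T)-\Delta_iL(T)}\epsilon\to T-\frac{T^2}{2a}.$$
So for small $\epsilon$ there are $T_i$ with $\Phi(T_i)=v_i\Phi(a)$, and $T_i\to a\sqrt{v_i}$. The corresponding cutoff discount has
$$\frac S\epsilon\to\frac a2\Big(1-\sum_i\pi_i(\sqrt{v_i}-1)^2\Big)>0.\qquad\square$$

Taking $K=1$ completes the proof of Theorem 3.1.

### B.3 Proof of Proposition 3.2

Take a basic instance with $p(r)\propto r^{-\alpha-1}$ on $[\epsilon,1/2]$. Then $p^{-1/(\alpha+1)}$ is affine on the support. Let $\phi(t)=\min\{t,1/2\}$ and $\Delta_1=1/(2\mathbb E t)$.

Every agent has $t\ge1/2$, so full improvement gains $1/2$. Subsidizing everyone has $S=0$ and $Q=1/2$. The principal's cutoff is $t_1^*=\mathbb Et$, so $Q^*=\frac12\Pr(r>\mathbb Er)$.

As $\epsilon\to0$ we have $\mathbb Er/\epsilon\to\alpha/(\alpha-1)$, and therefore $Q/Q^*\to(\alpha/(\alpha-1))^\alpha$. The logarithm of this limit has derivative $\ln(1+\frac1{\alpha-1})-\frac1{\alpha-1}<0$. The limit equals 4 at $\alpha=2$ and diverges as $\alpha\downarrow1$. All these densities have $p^{-1/2}$ convex. □

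### B.4 Proof of Theorem 3.3

Write $\Delta=\Delta_1$. For $z\in[r_0,\tau]$ let
$$F(z)=\Pr(r_0\le r<z),\qquad R(z)=\int_{r_0}^z l'F.$$
Products and running integrals of log-concave functions are log-concave (Prékopa, 1973), so $F$ and $R$ are log-concave. Let $z^*$ be the largest point of $[r_0,\tau]$ with $l'(z^*)\ge\Delta$, or $r_0$ if there is none.

For a conversion outcome put $N(z)=\Pr(r<z<r+u)$, so that $0\le N\le F$. Fubini's theorem and Lemma 2.1 give
$$Q=\int_{r_0}^\tau l'N,\qquad S\le\int_{r_0}^\tau(l'-\Delta)N.$$
Up to null sets, the last integral is maximized only by $N=F\mathbf 1\{z<z^*\}$. This is implemented by raising each agent with $r_0\le r<z^*$ to $z^*$. Hence $Q^\circ=R(z^*)$.

Now suppose $S\ge0$ and $Q>0$. Choose $T$ with $R(T)=Q$. Since $l'$ decreases,
$$\big(N(z)-F(z)\mathbf 1\{z<T\}\big)\big(1-l'(z)/l'(T)\big)\ge0.$$
Integrating gives $\int_{r_0}^\tau N\ge\int_{r_0}^TF$, and so $Q\ge\Delta\int_{r_0}^TF$.

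Let $Z$ have distribution function $R/Q$ on $[r_0,T]$. The last inequality says that $\mathbb E[1/l'(Z)]\le1/\Delta$. The function $1/l'$ is log-convex, hence convex. Jensen's inequality gives $l'(\mathbb EZ)\ge\Delta$, so $\mathbb EZ\le z^*$. We finish with the usual proof of Grünbaum's inequality. Since $R(Z)/Q$ is uniform on $(0,1)$,
$$\ln Q^\circ\ge\ln R(\mathbb EZ)\ge\mathbb E\ln R(Z)=\ln Q-1.$$

For sharpness, choose $z^*\in(r_0,\tau)$ with $l''(z^*)<0$ and set $\Delta=l'(z^*)$. Let $p(r)\propto e^{\beta r}$ on $[0,\tau]$. Fix $\gamma\in(0,1)$, put $T=z^*+\gamma/\beta$, and raise each agent with $r_0\le r<T$ to $T$.

Substitute $z=z^*+w/\beta$ and let $\beta\to\infty$. Since $l'$ is bounded and Lipschitz, dominated convergence gives $R(T)/R(z^*)\to e^\gamma$. It also shows that a positive multiple of $S$ tends to
$$l''(z^*)\int_{-\infty}^\gamma we^w\,dw=l''(z^*)(\gamma-1)e^\gamma>0.$$
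The outcome is therefore self-financing for large $\beta$. Let $\gamma\uparrow1$. □

### B.5 Proof of Theorem 3.4

Take $\theta=1$, $P=[1,1]$, $g_1=1$, $k_1=2$ and $\tau=2$. Let $r$ be uniform on $[1-\epsilon,1+\epsilon]$, and let
$$l(r)=\big(1+e^{-(r-1)/\eta}\big)^{-1},\qquad \eta=5\epsilon^2,\qquad \epsilon\to0.$$
The CS game accepts exactly the agents with $l(r)\ge1/2$, so the threshold is accuracy-optimal. Its error is
$$E_0=\frac1\epsilon\int_0^\epsilon\frac{dw}{1+e^{w/\eta}}=(5\ln2-o(1))\,\epsilon.$$

For $0<\zeta\le\epsilon$, let $G_\zeta$ discount improvement by $3/2$ per unit, with range $[0,3\zeta]$. The cheapest route to acceptance is to improve by $2\zeta$ and game the rest, at net cost $t-\zeta$. So agents with $r\ge1-\zeta$ are accepted, with true score at least $1+\zeta$. The others are rejected, with true score below $1-\zeta$. Hence
$$S(G_\zeta)\ge E_0-e^{-\zeta/\eta}-3\zeta.$$

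Since $5\ln2>3$, the mechanism $G_\epsilon$ is self-financing for small $\epsilon$. It raises mean qualification from $1/2$ to $1-o(1)$.

The mechanism $G_{\epsilon^{3/2}}$ has surplus $E_0-o(\epsilon)$. By the payment bound in Lemma 2.1, every admissible outcome has $S\le E_0-\mathbb Eu$. So any admissible outcome with surplus at least $S(G_{\epsilon^{3/2}})$ has $\mathbb Eu=o(\epsilon)$.

Fix $\gamma\in(0,1/2)$. By Markov's inequality, outside an event of probability $2\gamma+o(1)$ we have both $|r-1|>2\gamma\epsilon$ and $u\le\gamma\epsilon$. Such an agent gains at most $e^{-\gamma\epsilon/\eta}=o(1)$. Thus $Q\le2\gamma+o(1)$ for every $\gamma$, and $Q\to0$. □

## C SUPPLEMENTARY MATERIALS FOR SECTION 4

### C.1 An inequality for groups that share a budget

Lemma B.2 ignored the extra premiums $\delta_i$. To use them, we need one Lagrange multiplier for (5) that works for all groups at once. The next lemma provides it.

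**Lemma C.1.** *Let $\sigma$ be concave on $(0,Y)$, where $Y>1$, with $\sigma>0$ on $(0,1)$ and $\sigma(1)=0$. Put $I=\int_0^1\sigma$. If $b\in(0,1]$ and $\delta\ge\sigma(b)/b$, then for all $y\in[0,Y]$,*
$$Iy^2+2\int_0^y\big(\sigma(z)-\delta z\big)\,dz\le I(1+3b^2).\tag{6}$$

*Proof.* For $c\in[0,1)$ and $z>0$ define the tent function
$$\Lambda_c(z)=\frac z{\max\{z,c\}}-z,\qquad I_c=\int_0^1\Lambda_c=\frac{1-c}2.$$
The Green function of $-d^2/dz^2$ on $[0,1]$ is $\min\{z(1-c),c(1-z)\}=c\Lambda_c(z)$. Hence $\sigma=\int\Lambda_c\,\nu(dc)$ on $(0,1]$. Here $\nu$ is the nonnegative measure that has an atom of mass $\sigma(0^+)$ at 0 and equals $-c\,\sigma''(dc)$ on $(0,1)$.

As $z\uparrow1$, the ratio $\Lambda_c(z)/(1-z)$ increases to 1. So $\nu$ has total mass $-\sigma'(1^-)<\infty$. For $z>1$, concavity then gives $\sigma(z)\le\int\Lambda_c(z)\,\nu(dc)$. Using $\delta\ge\sigma(b)/b$, we obtain for all $z\in(0,Y)$
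$$\sigma(z)-\delta z\le\int\Big(\frac z{\max\{z,c\}}-\frac z{\max\{b,c\}}\Big)\nu(dc).$$

Also $I=\int I_c\,\nu(dc)$. Fix $c$ and put $m=\max\{b,c\}$. It therefore suffices to prove, for all $y\ge 0$,
$$D(y):=y^2+\frac2{I_c}\int_0^y\Big(\frac z{\max\{z,c\}}-\frac zm\Big)dz\le1+3b^2.$$
The function $D$ increases on $[0,c]$, so we may take $y\ge c$. Then
$$D(y)=y^2+\frac1{I_c}\Big(m-c-\frac{(y-m)^2}m\Big)\le\frac{m^2}{1-mI_c}+\frac{m-c}{I_c},$$
where the last step maximizes a concave quadratic in $y$.

If $c\ge b$, the bound equals $c^2/(1-c(1-c)/2)$. This is at most 1 because $c^2+c\le2$.

If $c<b$, use $I_c\le1/2$ and $(b-c)/(1-c)\le b$. The bound is then at most
$$\frac{2b^2}{2-b}+2b=\frac{4b}{2-b}.$$
This is at most $1+3b^2$, since
$$(1+3b^2)(2-b)-4b=(1-b)(2-3b+3b^2)\ge0.\qquad\square$$

### C.2 Proof of Theorem 4.1

Take the cutoffs $T_i$ from Lemma 2.2. In the saturated case $Q\le Q_1^*$, so assume otherwise and use the notation of B.1.

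Put $b_i=y(t_i^*)\in[0,1]$. If $b\in(0,1]$ and $b\ge b_i$, then $t_i^*\le t(b)<\tau$. So $\phi(t(b))\le\Delta_it(b)$, which says that $\sigma(b)/b\le\delta_i$. By Lemmas B.1 and C.1, inequality (6) holds with $(\delta,b,y)=(\delta_i,b_i,y_i)$. When $b_i=0$, this follows by letting $b\downarrow0$.

Average these inequalities with weights $\pi_i$, apply (5), and divide by $I>0$. We get $\sum_i\pi_iy_i^2\le1+3\sum_i\pi_ib_i^2$, that is,
$$\sum_i\pi_iL(T_i)\le L(t_1^*)+3\sum_i\pi_iL(t_i^*).$$
The function $\Phi-\Delta_1L$ is maximized at $t_1^*$, so
$$\Phi(T_i)\le Q_1^*+\Delta_1\big(L(T_i)-L(t_1^*)\big).$$
Moreover $\Delta_1L(t_i^*)\le\Delta_iL(t_i^*)\le\Phi(t_i^*)$. Combining these,
$$Q\le Q_1^*+3\sum_i\pi_i\Delta_1L(t_i^*)\le Q_1^*+3Q^*.$$
The second inequality in (3) follows from $\pi_1Q_1^*\le Q^*$.

If $A\ge1$ and $A+B\ge4$, then
$$AQ_1^*+BQ^*-(Q_1^*+3Q^*)=(A-1)(Q_1^*-Q^*)+(A+B-4)Q^*\ge0,$$
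so the bound with $(A,B)$ is valid. Conversely, Theorem 3.1 forces $A+B\ge4$. Example 4.4 forces $A+B\pi_1\ge1$ for every $\pi_1\in(0,1)$, and hence $A\ge1$.

For two groups with given shares, Example 4.4 has $Q/Q^*=1/\pi_1$. Lemma B.3 with $v_1=v_2=v\in(0,4)$ gives $Q=vQ_1^*\ge vQ^*$. □

### C.3 Proof of Theorem 4.2

Lemmas 2.2 and B.2 give (4). Lemma B.3 gives the converse. □

### C.4 Proof of Theorem 4.3

The proof of Lemma 2.2 works for any $T_i$ with $\Phi(T_i)=Q_i$. When the gains are equal we may therefore use one cutoff $T$, and (2) reads
$$\int_0^T\big(\phi(t)-\bar\Delta t\big)\rho(t)\,dt\ge0.$$

Suppose first that $\phi(t)>\bar\Delta t$ on a subset of $(0,\tau)$ with positive probability. Apply Lemma B.2 to a single group with premium $\bar\Delta$. Its cutoff $t^*$ is at most $\bar t$, so $Q=\Phi(T)\le4\bar Q$.

Otherwise the integrand is nonpositive almost everywhere, so it vanishes almost everywhere on $(0,T)$. Then $(\bar t,T)$ has probability zero, and $Q\le\bar Q$.

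For sharpness, use Lemma B.3 with all $v_i=v\uparrow4$. In that construction $\bar t\le a$, so $Q=vQ_1^*\ge v\bar Q$.

Finally, if $\bar t\le1/g_i$ for all $i$, the common cutoff $\bar t$ can be implemented. It gives each group the gain $\bar Q$, and its surplus is $\int_0^{\bar t}(\phi(t)-\bar\Delta t)\rho(t)\,dt\ge0$. □
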